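# A Short Convergence Proof for Regularized Non-negative Latent Factor Models with Sequential Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The single latent factor-dependent, non-negative and multiplicative update (SLF-NMU) trains a non-negative latent factor (NLF) model on the known entries of a non-negative matrix. Liu, Luo and Wang stated that its objective is non-increasing and that its iterates converge to a Karush-Kuhn-Tucker (KKT) point. This paper gives a short and complete proof, with or without linear biases. It assumes a positive initialization, positive regularization of both factor matrices, and sequential updates, either one parameter or one factor matrix at a time. The proof has two steps: a) one Cauchy-Schwarz inequality bounds the decrease of the objective from below, and b) a comparison with one bounded, piecewise monotone curve shows that the iterates travel a finite distance. It uses no auxiliary function, Łojasiewicz inequality or non-degeneracy condition. Examples show that convergence can fail without regularization, or when both factor matrices are updated simultaneously.

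***Index Terms*—**Non-negative Latent Factor Analysis, Multiplicative Update, Convergence, KKT Point, Incomplete Matrix, Semialgebraic Function

## I. Introduction

A matrix of ratings or interactions usually has few known entries. A non-negative latent factor (NLF) model fits these entries by a product of two non-negative matrices. The SLF-NMU algorithm of Luo et al. [2] trains such a model by restricting the multiplicative updates of Lee and Seung [3] to the known entries and adding Tikhonov regularization.

The convergence of multiplicative updates is delicate, because the learning rate of a parameter can vanish as that parameter approaches zero. Lin [4] and Takahashi and Hibi [5] therefore modify the updates. Zhao and Tan [6] study convergence to the *set* of stationary points under a positive $\ell_1$ penalty.

The main theorem of Liu, Luo and Wang [1, Theorems 1-4] asserts that the unmodified SLF-NMU never increases its objective, and that the whole parameter sequence converges to a single KKT point. Their argument has a gap: it infers that the sequence converges because its successive differences tend to zero [1, (29), (45)]. The sequence $2+\sin(\log t)$ shows that this inference is invalid. A proof must supply this step, which is the main difficulty.

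The usual tool for this step is a Łojasiewicz-type inequality [7], [8]. Chen and So [9] and Chen, Fan and So [10] recently adapted it to Bregman methods whose limits may lie on the boundary, and theirs is the closest general theory. This paper takes a shorter route. Its contributions are

a) A single proof of all four theorems of [1], for sequential updates with positively regularized factors and a positive initialization, which also shows that the parameter sequence has finite length;

b) A direct comparison argument (Lemma 1) that replaces both the Łojasiewicz inequality and the summation argument built on it; and

c) Examples showing that the conditions on regularization and update order cannot be dropped.

Section II fixes the setting. Section III contains the proof. Section IV gives the examples. Section V compares the proof with earlier work and credits its ingredients. Section VI concludes.

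## II. Preliminaries

### A. Problem Formulation

Let $M$ and $N$ be finite sets, and let $y_{m,n}\ge0$ be known for $(m,n)\in\Lambda\subseteq M\times N$. Write $\Lambda(m)=\{n:(m,n)\in\Lambda\}$ and $\Lambda(n)=\{m:(m,n)\in\Lambda\}$. We take these sets to be non-empty, since the parameters of an empty row or column do not occur in the problem.

An NLF model has factor matrices $A\in\mathbb R^{|M|\times d}$ and $X\in\mathbb R^{|N|\times d}$, and estimates $\hat y_{m,n}=\sum_{k=1}^d a_{m,k}x_{n,k}$. Its objective, to be minimized over $A,X\ge0$, is

$$
\varepsilon=\frac12\sum_{(m,n)\in\Lambda}\Big((y_{m,n}-\hat y_{m,n})^2+\lambda_A\sum_{k}a_{m,k}^2+\lambda_X\sum_{k}x_{n,k}^2\Big),\tag{1}
$$

where $\lambda_A,\lambda_X>0$. The SLF-NMU rules are

$$
\begin{aligned}
a_{m,k}&\leftarrow a_{m,k}\,\frac{\sum_{n\in\Lambda(m)}x_{n,k}\,y_{m,n}}{\sum_{n\in\Lambda(m)}(x_{n,k}\,\hat y_{m,n}+\lambda_Aa_{m,k})},\\[4pt]
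x_{n,k}&\leftarrow x_{n,k}\,\frac{\sum_{m\in\Lambda(n)}a_{m,k}\,y_{m,n}}{\sum_{m\in\Lambda(n)}(a_{m,k}\,\hat y_{m,n}+\lambda_Xx_{n,k})}.
\end{aligned}\tag{2}
$$

### B. Linear Biases

A biased NLF (BNLF) model uses $\hat y_{m,n}=\sum_k a_{m,k}x_{n,k}+b_m+c_n$ with $b_m,c_n\ge0$. It adds $\lambda_Bb_m^2+\lambda_Cc_n^2$ inside the large parentheses of (1), where we allow $\lambda_B,\lambda_C\ge0$. Its rules are (2) together with

$$
b_m\leftarrow b_m\frac{\sum_{n\in\Lambda(m)}y_{m,n}}{\sum_{n\in\Lambda(m)}(\hat y_{m,n}+\lambda_Bb_m)},\qquad
c_n\leftarrow c_n\frac{\sum_{m\in\Lambda(n)}y_{m,n}}{\sum_{m\in\Lambda(n)}(\hat y_{m,n}+\lambda_Cc_n)}.\tag{3}
$$

In both models, a parameter that reaches zero stays at zero. This convention covers every case in which a denominator vanishes.

### C. Order of the Updates

The descent argument in [1] changes one parameter while the others are fixed. We allow the following more general order.

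***Definition* 1.** A *block* is a set of parameters that contains no pair $a_{m,k},x_{n,k}$ with $(m,n)\in\Lambda$. A *sequential iteration* partitions all parameters into blocks and processes the blocks one after another. The parameters of a block are updated together from the current values. The partition and its order may change between iterations.

This includes updating single parameters in any order, and alternating between the row parameters and the column parameters.

### D. Semialgebraic Functions

A set is *semialgebraic* if it is a finite Boolean combination of sets given by real polynomial inequalities. A function is semialgebraic if its graph is. Beyond calculus, the proof uses only two textbook facts [11, Chs. 2-3].

a) *Tarski-Seidenberg theorem.* A set defined by a finite formula made of polynomial equations and inequalities, logical connectives and quantifiers over real variables is semialgebraic.

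b) *Monotonicity theorem.* If $\varphi$ is a real semialgebraic function on an interval, then the interval splits into finitely many points and open intervals, on each of which $\varphi$ is constant or strictly monotone.

A monotone sequence $\gamma_t$ in the interval eventually stays in one of these pieces. Hence $\varphi(\gamma_t)$ is eventually monotone.

## III. Convergence Analysis

### A. A Common Form of the Learning Rules

Collect the parameters of either model in a vector $z\in\mathbb R^p$, and write $e=(m,n)$. Then

$$
\varepsilon(z)=\frac12\sum_{e\in\Lambda}(y_e-\hat y_e)^2+\frac12\sum_{i=1}^p\rho_iz_i^2,\tag{4}
$$

where $\rho_i$ is $\lambda_A|\Lambda(m)|$, $\lambda_X|\Lambda(n)|$, $\lambda_B|\Lambda(m)|$ or $\lambda_C|\Lambda(n)|$, according to the type of $z_i$. Put $w_{e,i}=\partial\hat y_e/\partial z_i$, which is non-negative for $z\ge0$. The partial derivatives of $\varepsilon$ are

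$$
g_i=P_i-Q_i,\qquad P_i=\sum_ew_{e,i}\hat y_e+\rho_iz_i,\qquad Q_i=\sum_ew_{e,i}y_e,\tag{5}
$$

and every rule in (2) and (3) reads $z_i\leftarrow z_iQ_i/P_i$. In particular, the rules preserve non-negativity. For $z\ge0$ we have

$$
P_i\ge\mu z_i,\qquad \mu=\min\{\lambda_A,\lambda_X,1\}>0.\tag{6}
$$

Indeed, $\rho_i\ge\mu$ if $z_i$ is an entry of $A$ or $X$. If $z_i$ is a bias, then $w_{e,i}=1$ and $\hat y_e\ge z_i$ for some $e$.

Set $s_i=-g_i/P_i$ if $z_i>0$, and $s_i=0$ if $z_i=0$. In both cases the updated value $z_i^+$ satisfies

$$
z_i^+-z_i=z_is_i,\qquad z_ig_i=-P_iz_is_i.\tag{7}
$$

Finally, $z$ is a *KKT point* if

$$
z_i\ge0,\qquad z_i\,g_i(z)=0,\qquad g_i(z)\ge0\qquad\text{for all }i.\tag{8}
$$

### B. Convergence Analysis of NLF and BNLF Models

#### 1) The objective is non-increasing.

***Theorem* 1.** In either model, let $\lambda_A,\lambda_X>0$ and $\lambda_B,\lambda_C\ge0$. If updating a block $S$ takes $z\ge0$ to $z^+$, then

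$$
\varepsilon(z)-\varepsilon(z^+)\ge\frac12\sum_{i\in S}P_iz_is_i^2\ge0,\tag{9}
$$

where $P_i$ and $s_i$ are evaluated at $z$.

***Proof of Theorem* 1.** All sums over $i$ run over $S$. By Definition 1, each $\hat y_e$ is affine in the parameters of $S$, with a non-negative constant term. Thus $\sum_iw_{e,i}z_i\le\hat y_e$, and the Cauchy-Schwarz inequality gives

$$
\Big(\sum_iw_{e,i}z_is_i\Big)^2\le\hat y_e\sum_iw_{e,i}z_is_i^2.
$$

Since (4) is quadratic in these parameters,

$$
\begin{aligned}
\varepsilon(z^+)-\varepsilon(z)&=\sum_ig_iz_is_i+\frac12\sum_e\Big(\sum_iw_{e,i}z_is_i\Big)^2+\frac12\sum_i\rho_iz_i^2s_i^2\\
&\le\sum_ig_iz_is_i+\frac12\sum_iP_iz_is_i^2 .
\end{aligned}
$$

By (7), the last line equals $-\frac12\sum_iP_iz_is_i^2$. ■

#### 2) The parameter sequence converges to a KKT point.

***Theorem* 2.** In either model, let $\lambda_A,\lambda_X>0$ and $\lambda_B,\lambda_C\ge0$. Let $z^t$ be the result of $t$ sequential iterations from a vector $z^0$ with positive entries. Then $\sum_t\|z^{t+1}-z^t\|<\infty$, and $z^t$ converges to a KKT point of $\varepsilon$.

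We measure the progress of an iteration by

$$
r_t=\sqrt{\varepsilon(z^t)-\varepsilon(z^{t+1})}.
$$

Proposition 1 shows that $r_t$ controls both the step and a weighted gradient. Lemma 1 then shows that $r_t$ is summable.

***Proposition* 1.** In the setting of Theorem 2, the sequence $z^t$ is bounded, and there is a constant $\kappa$ such that, for all $t$ and $i$,

$$
\|z^{t+1}-z^t\|\le\kappa r_t,\qquad \sqrt{z_i^t}\,|g_i(z^t)|\le\kappa r_t.\tag{10}
$$

***Proof of Proposition* 1.** By Theorem 1, $\varepsilon\le\varepsilon(z^0)$ after every block update. This bounds $A$ and $X$ through the regularization terms. It also bounds each $\hat y_e$, and hence the biases. So all points visited lie in a cube $[0,R]^p$. Choose $L$ such that, on this cube, every $P_i$ is at most $L$ and every $g_i$ is $L$-Lipschitz.

On the way from $z^t$ to $z^{t+1}$, let $z^{t,i}$ be the point at which parameter $i$ is updated. Each parameter is updated once, so

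$$
z^{t,i}_i=z^t_i,\qquad\|z^{t,i}-z^t\|\le\|z^{t+1}-z^t\|.\tag{11}
$$

Let $D_i$ be the value of $P_iz_is_i^2$ at $z^{t,i}$. Summing (9) over the blocks gives $\sum_iD_i\le2r_t^2$. By (6) and (7),

$$
\mu\,(z_i^{t+1}-z_i^t)^2\le D_i,\qquad z_i^t\,g_i(z^{t,i})^2=P_i(z^{t,i})\,D_i\le LD_i.
$$

The first inequality yields $\|z^{t+1}-z^t\|\le\sqrt{2/\mu}\;r_t$. The second, together with (11), yields

$$
\sqrt{z_i^t}\,|g_i(z^t)|\le\sqrt{2L}\;r_t+\sqrt R\,L\,\|z^{t+1}-z^t\|.
$$

These two bounds give (10). ■

***Lemma* 1.** Let $h$ be a polynomial on $\mathbb R^p$ and let $u^t$ be a bounded sequence. Suppose that numbers $r_t\ge0$ and a constant $\beta\ge0$ satisfy

$$
h(u^t)-h(u^{t+1})=r_t^2,\qquad\|\nabla h(u^t)\|\le\beta r_t\qquad\text{for all }t.\tag{12}
$$

Then $\sum_tr_t<\infty$.

The idea is that (12) remains true when each $u^t$ is replaced by a point of the same level whose gradient is no larger. We can choose these points so that their coordinates are eventually monotone.

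***Proof of Lemma* 1.** Let $K$ be a closed cube containing all $u^t$. For $\gamma$ in the interval $h(K)$, let $v(\gamma)$ be the point of $\{u\in K:h(u)=\gamma\}$ at which

$$
\big(\|\nabla h(u)\|^2,\,u_1,\dots,u_p\big)
$$

is lexicographically least. This point exists and is unique, by successive minimization over non-empty compact sets. Its definition is a formula of the kind in Section II-D, so each coordinate of $v$ is a semialgebraic function of $\gamma$.

Put $v^t=v(h(u^t))$ and $\ell_t=\|v^{t+1}-v^t\|$. The sequence $h(u^t)$ is monotone, so each coordinate of $v^t$ is eventually monotone. Each is also bounded, and therefore $\sum_t\ell_t<\infty$.

By construction, $h(v^t)=h(u^t)$ and $\|\nabla h(v^t)\|\le\beta r_t$. Let $H$ bound the operator norm of the Hessian of $h$ on $K$. Taylor's formula at $v^t$ gives

$$
r_t^2=h(v^t)-h(v^{t+1})\le\beta r_t\ell_t+H\ell_t^2.\tag{13}
$$

Either $r_t\le\ell_t$, or dividing (13) by $r_t$ gives $r_t\le(\beta+H)\ell_t$. Hence $\sum_tr_t<\infty$. ■

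***Proof of Theorem* 2.** Take $h(u)=\varepsilon(u_1^2,\dots,u_p^2)$ and $u_i^t=\sqrt{z_i^t}$. Then $h(u^t)=\varepsilon(z^t)$ and $\partial_ih(u^t)=2\sqrt{z_i^t}\,g_i(z^t)$. By Proposition 1, Lemma 1 applies, and $\sum_tr_t<\infty$.

The first bound in (10) now gives $\sum_t\|z^{t+1}-z^t\|<\infty$, so $z^t$ converges to some $z^*\ge0$. Since $r_t\to0$, the second bound gives $z_i^*g_i(z^*)=0$ for all $i$.

It remains to show that $g_i(z^*)\ge0$. Suppose that $g_i(z^*)<0$. Then $Q_i(z^*)>0$, so $z_i$ occurs in some $\hat y_e$ with $y_e>0$. The parameters occurring in this $\hat y_e$ remain positive after every update. Indeed, while they are all positive, each such parameter $z_j$ has $Q_j\ge w_{e,j}y_e>0$, because $w_{e,j}$ is either $1$ or another of these parameters. Thus $z_i^t>0$ for all $t$.

By (11), $z^{t,i}\to z^*$, so $g_i(z^{t,i})<0$ for all large $t$. By (7), the positive sequence $z_i^t$ is then eventually increasing. Hence $z_i^*>0$, which contradicts $z_i^*g_i(z^*)=0$. So $z^*$ satisfies (8). ■

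For an NLF model, Theorems 1 and 2 give Theorems 1 and 2 of [1]. For a BNLF model, they give Theorems 3 and 4 of [1].

## IV. Examples and Analysis

The statements in [1] do not spell out the positivity of $\lambda_A,\lambda_X$ or the order of the updates. Parts A and B show that they are false if either condition is simply omitted. Part C shows the degeneracy that the proof has to tolerate. All examples are NLF models with $d=1$ and a positive initialization.

### A. Impact of Regularization

Update $A$ and then $X$ in each iteration. First let $\lambda_A=\lambda_X=0$, and let the known entries be $y_{1,1}=y_{2,2}=1$ and $y_{1,2}=0$. All parameters stay positive, and three of the rules are

$$
a_1\leftarrow\frac{x_1}{x_1^2+x_2^2},\qquad a_2\leftarrow\frac1{x_2},\qquad x_1\leftarrow\frac1{a_1}.
$$

A limit would satisfy $a_1x_1=a_2x_2=1$ and $a_1(x_1^2+x_2^2)=x_1$. These equations force $a_1x_2^2=0$ while $a_1,x_2\ne0$. So the iterates do not converge.

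Next let $\lambda_A=0<\lambda_X$, with a single entry $y=1$. The rules are $a\leftarrow1/x$ and $x\leftarrow a/(a^2+\lambda_X)$. A limit would satisfy both $ax=1$ and $\lambda_Xx=0$, which is impossible. The case $\lambda_X=0<\lambda_A$ is symmetric.

### B. Impact of the Update Order

Let $\lambda_A=\lambda_X=1$, and compute both new factor matrices from the old values. For a single entry $y=10$, the point $(a,x)=(1,1)$ moves to $(5,5)$. The objective rises from $41.5$ to $137.5$.

Convergence can fail as well. For the fully known $2\times2$ matrix $7I$, the rules are

$$
A\leftarrow\frac{7X}{\|X\|^2+2},\qquad X\leftarrow\frac{7A}{\|A\|^2+2}.
$$

Applied simultaneously, they exchange $A=(1,2)^{\mathrm T}$ and $X=(2,1)^{\mathrm T}$ forever.

### C. Behavior at the Boundary

Take a single entry $y=1$ and $\lambda_A=\lambda_X=2$. The alternating rules are $a\leftarrow x/(x^2+2)$ and $x\leftarrow a/(a^2+2)$. For $t\ge1$ they give $z_i^{t+1}\le z_i^t/4$ for both parameters. Hence $z^t\to0$, and

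$$
\sum_i\frac{(z_i^{t+1}-z_i^t)^2}{z_i^t}\ge\frac9{16}\|z^t\|,\qquad\text{whereas}\qquad r_t^2=O(\|z^t\|^2).
$$

The scaled sufficient decrease condition of [9] requires $r_t^2$ to be at least a fixed positive multiple of the sum on the left. It therefore fails in this case, which Theorem 2 covers.

## V. Discussions

### A. Connections with Earlier Work

Theorem 1 is the descent estimate of Lee and Seung [3], written for a general block with its remainder retained. The sign argument at the end of Theorem 2 is standard once convergence is known; see [1, (38)-(39)] and [12]. The weighted gradient in (10) and the substitution $z_i=u_i^2$ are used together with Łojasiewicz inequalities in [9], [10] and [13].

The curve $v$ in Lemma 1 is a *talweg*, that is, a curve through points of least slope on the level sets. Its use in bounding gradient trajectories goes back to Kurdyka [14] and to D'Acunto and Kurdyka [15]. Bolte, Daniilidis, Ley and Mazet [16] characterize the Kurdyka-Łojasiewicz inequality by talwegs of finite length. The conclusion of Lemma 1 also follows from the Łojasiewicz inequality by the method of [7]. What we have not found in earlier work is its direct proof by the discrete comparison (13).

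### B. What Is Simplified

Compared with [1], one inequality replaces the separate auxiliary functions for factors and biases, and one argument treats both models. The convergence of the sequence is also proved.

We know of no earlier complete proof of Theorem 2, so the other natural comparison is with a proof assembled from [7]-[10]. Such a proof would still need descent and gradient estimates like (9) and (10), and the final sign argument. It would then invoke a gradient inequality, localize near the cluster points, and telescope a concave function of the objective gap. That inequality is itself derived in [14] from the monotonicity theorem and curve selection. Lemma 1 goes from monotonicity to summability in one Taylor expansion, so these intermediate stages disappear. In exchange, it gives no convergence rate.

The boundary needs no separate estimate because Lemma 1 assumes nothing about $\|u^{t+1}-u^t\|$. Gradients can thus be measured in $u$ while steps are measured in $z$. This is why the example of Section IV-C causes no difficulty.

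### C. Local or Global Convergence

Theorem 2 holds from every positive initialization. It requires neither isolated KKT points nor strict complementarity. As in [1], the conclusion is of first order, and the limit is not claimed to be a local or global minimizer.

## VI. Conclusions

With positively regularized factors and a positive initialization, sequential SLF-NMU never increases the objective of an NLF or BNLF model. Its iterates have finite length and converge to a KKT point. The proof rests on one Cauchy-Schwarz estimate and on a comparison of the objective decrements with the steps along a bounded, piecewise monotone curve.
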